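\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\VA}{\mathrm{VA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ber}{\mathrm{Ber}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{\textbf{Exact Prophet Inequalities with Delayed and Uncertain Acceptance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the prophet inequality with delayed and uncertain acceptance, a selection may be rejected, and the search is suspended until the answer arrives. For identically distributed delays of mean $d$, Martinez, Garrido-Lucero, Grandi and P\'erez-Salazar proved that the online and the value-aware decision-makers both have worst-case ratio $1/(d+2)$ against the prophet, and that the ratio between the two is $1/2$.

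We determine all three ratios exactly for every horizon, every sequence of acceptance probabilities and every sequence of delay distributions. For instance, with $n$ options, a common delay $D$ and acceptance probabilities at least $p$, the tight online ratio is $1/\bigl(2+\sum_{r=1}^{n-2}(1-p)^r\Prob(D\ge r)\bigr)$. We also prove that the original guarantees survive arbitrary correlation within each option.

We then consider i.i.d.\ options. The worst-case online ratio rises to exactly $1/(d+1)$ if $d\ge1$, and is strictly below $1/(d+1)$ if $d<1$. For every $d$, we find its limit as the horizon grows.

\medskip
\noindent\textbf{Keywords.} Prophet Inequalities $\cdot$ Heterogeneous Delays $\cdot$ Optimal Stopping.
\end{abstract}

\section{Introduction}

Picture a contractor who needs one project for the coming year and can keep only one bid open at a time. Calls for bids appear one by one, and those that appear while she awaits an answer are lost. She knows her clients: some reply within a day and others after months, some accept most bids and others almost none. How much does she lose, in this particular market, by not knowing the future?

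When answers are immediate and always positive, the prophet inequality of Krengel and Sucheston~\cite{KS} guarantees her half of the best value in hindsight. Martinez, Garrido-Lucero, Grandi and P\'erez-Salazar~\cite{MGGP} added rejections and waiting times, in a model they call the \emph{prophet inequality with delayed and uncertain acceptance} (PIDUA). They compare an online decision-maker (DM), a value-aware decision-maker (VA) who sees all values in advance, and a prophet who also sees the answers. Their main theorem assumes identically distributed delays of mean $d$. It states that both decision-makers obtain a fraction $1/(d+2)$ of the prophet's value, that the DM obtains half of the VA's value, and that these constants are tight.

This does not yet answer the contractor's question. The instances showing that $1/(d+2)$ is tight have vanishing acceptance probabilities and a growing horizon, and her clients do not share one delay distribution. We remove these restrictions and give the exact ratios for each market.

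\subsection{Contributions and Techniques}

Call the list of acceptance probabilities and delay distributions the \emph{profile} of an instance.

\medskip
\noindent\textbf{Exact competitive ratios} (Theorems~\ref{thm:main} and~\ref{thm:closed}). \emph{For every profile, each of the three worst-case ratios is given by an explicit maximum of $n$ terms. If the $n\ge2$ acceptance probabilities are at least $p$ and the delay distributions come from a family $\mathcal F$, the tight ratios of the DM and the VA against the prophet are, respectively,}
\[
\frac1{1+\Lambda}\quad\text{and}\quad\frac1{1+(1-p)\Lambda},
\qquad\text{where }\Lambda=\sum_{r=0}^{n-2}(1-p)^r\sup_{D\in\mathcal F}\Prob(D\ge r).
\]

The main theorem of~\cite{MGGP} is the case of a single delay distribution, $p=0$ and $n\to\infty$. Our result also settles tightness for non-identical delays, which was left open there. The proof writes the optimal thresholds as a non-negative combination of $n$ vectors that depend only on the profile. The benchmarks are sublinear in the values, so only these $n$ vectors matter, and each of them is realized by an instance.

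\medskip
\noindent\textbf{Correlation and thresholds} (Theorem~\ref{thm:corr} and Proposition~\ref{prop:plain}). \emph{The guarantees $1/(d+2)$ and $1/2$ hold under any dependence between the value, acceptance and delay of an option. A single threshold applied to a fixed shortlist achieves $1/(d+2)$. Without the shortlist, its ratio can be zero.}

\medskip
The first statement was anticipated, without proof, in~\cite{MGGP}. The last answers their question on single-threshold rules in the negative. They also ask whether the guarantee improves in the i.i.d.\ case, for which they note an upper bound of $1/(d+1)$.

\medskip
\noindent\textbf{I.i.d.\ options} (Theorem~\ref{thm:iid}). \emph{For i.i.d.\ options, the worst-case ratio of the DM against the prophet equals $1/(d+1)$ if and only if $d\ge1$. For every $d$, the worst-case ratio at horizon $n$ converges to a constant $\kappa(d)$ defined through an integral equation, with $\kappa(0)\approx0.745$.}

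\subsection{Related Literature}

\noindent\textbf{Delayed and uncertain acceptance.} The closest work is~\cite{MGGP}, from which we take the model, the dynamic program and its thresholds. The idea of expanding the cost of a delay in the increments of the value function comes from their Proposition~1. They add up these costs over all options, whereas we keep them inside the prophet's maximum. They also prove a lower bound for non-identical delays, and the ratio $1/(2-p)$ for the VA without delay. Theorem~\ref{thm:closed} contains both. A benchmark like the VA appears earlier in Assaf et al.~\cite{AGS}, and Perez-Salazar et al.~\cite{PST} study uncertain acceptance in the secretary problem.

\smallskip
\noindent\textbf{Prophet inequalities.} Bounding a maximum by a threshold plus the excesses over it is standard~\cite{SC,KW}, as is the use of long shots in extremal instances~\cite{HK81}. The i.i.d.\ constant $0.745$ is due to Hill and Kertz~\cite{HK82}, Kertz~\cite{Ker} and Correa et al.~\cite{CFHOV}. Allaart~\cite{All} studies Poisson arrivals, which correspond to our scaling limit when $d=0$. Our Lemma~\ref{lem:cover} adapts the type-coverage duality of Jiang et al.~\cite{JMZ} to delays.

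\smallskip
\noindent\textbf{Reusable resources.} Blocking periods also occur when a resource is lent and later returned~\cite{RST,FPCS}, and identity~\eqref{eq:free} below is the analogue of the capacity constraint in those models. Rewards there accumulate over time, while here the first acceptance ends the search.

\section{Model}

Let $\mathbb N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$.

\begin{definition}
An \textbf{instance} is a sequence of options $Y_i=(X_i,A_i,D_i)$, $i\in[n]$, with an integrable value $X_i\ge0$, an acceptance $A_i\sim\Ber(p_i)$ and a delay $D_i\in\mathbb N$. All distributions are known. Except in Section~\ref{sec:corr}, the $3n$ variables are independent. The \textbf{profile} $\pi$ of the instance lists the $p_i$ and the distributions of the $D_i$.
\end{definition}

We assume $p_i>0$, since an option that never accepts can be replaced by one of value zero. We exclude instances in which all values vanish almost surely.

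An agent who is \emph{free} at time $i$ may select option $i$, or pass and be free at time $i+1$. If she selects it and $A_i=1$, she receives $X_i$ and stops. If she selects it and $A_i=0$, she is next free at time $i+D_i+1$. She is free at time $1$.

\smallskip
\noindent\textbf{Decision-Maker.} The DM sees $X_i$ on reaching option $i$. Her optimal value is $\DM=V_1$, where $V_i=0$ for $i>n$ and
\begin{equation}\label{eq:dp}
V_i=\E\max\bigl\{V_{i+1},\ p_iX_i+(1-p_i)\E V_{i+D_i+1}\bigr\}.
\end{equation}

\noindent\textbf{Value-Aware Decision-Maker.} The VA sees all values at the start. Her value $\VA$ is the expectation, over the realized values, of the DM's value on the resulting instance with deterministic values.

\smallskip
\noindent\textbf{Prophet.} The prophet obtains $\OPT=\E\max_iA_iX_i$.

\begin{definition}
The competitive ratios of an instance are $\alpha=\DM/\VA$, $\beta=\VA/\OPT$ and $\gamma=\DM/\OPT$. We write $\alpha^*(\pi)$, $\beta^*(\pi)$ and $\gamma^*(\pi)$ for their infima over the instances with profile $\pi$.
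\end{definition}

For $i\le k$, put
\[
F_{ik}=\one\{A_i=1\text{ or }D_i\ge k-i\},\qquad
w_{ik}=\frac{\E F_{ik}}{p_i}=1+\frac{1-p_i}{p_i}\,\Prob(D_i\ge k-i).
\]
For $i<k$, the variable $F_{ik}$ indicates that selecting $i$ forfeits $k$. Note that $w_{kk}=1/p_k$.

Given a policy, let $I_i$ indicate that it selects $i$, and let $J_k$ indicate that it is free at $k$. On every sample path,
\begin{equation}\label{eq:free}
J_k+\sum_{i<k}I_iF_{ik}=1.
\end{equation}
Indeed, the agent misses $k$ exactly when some earlier selection forfeits it, and such a selection prevents all further selections up to time $k$.

\section{Exact Competitive Ratios}

For $k\in[n]$, define
\[
M_k=\E\max_{i<k}A_iw_{ik},\qquad N_k=\E\max_{i\le k}A_iw_{ik},
\]
where an empty maximum is $0$. Let $W_k$ be the DM's value when the values are the constants $(w_{1k},\dots,w_{k-1,k},0,\dots,0)$. Taking expectations in~\eqref{eq:free} shows that $W_k$ is the largest probability with which a policy can fail to be free at $k$. In particular, $W_k\le1$. These numbers depend only on the profile, and can be computed by sorting and by~\eqref{eq:dp}.

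\begin{theorem}\label{thm:main}
For every profile $\pi$,
\[
\alpha^*(\pi)=\frac1{1+\max_kW_k},\qquad
\beta^*(\pi)=\frac1{\max_kN_k},\qquad
\gamma^*(\pi)=\frac1{1+\max_kM_k}.
\]
\end{theorem}

We treat $\beta$ and $\gamma$ in Section~\ref{sec:prophet} and $\alpha$ in Section~\ref{sec:va}, and derive closed forms in Section~\ref{sec:closed}. All three proofs use the following form of the dynamic program.

\begin{lemma}\label{lem:dp}
Let $\Delta_i=V_i-V_{i+1}$. Then $\DM=\sum_i\Delta_i$ and
\[
\Delta_i=p_i\,\E(X_i-\tau_i)^+\ge0,\qquad\text{where }\tau_i=\sum_{k>i}w_{ik}\Delta_k.
\]
\end{lemma}

\begin{proof}
The first claim telescopes. Checking the cases $A_i=1$ and $A_i=0$ gives
\begin{equation}\label{eq:cost}
V_{i+1}-(1-A_i)V_{i+D_i+1}=\sum_{k>i}F_{ik}\Delta_k.
\end{equation}
Taking expectations, $V_{i+1}-(1-p_i)\E V_{i+D_i+1}=p_i\tau_i$. Now subtract $V_{i+1}$ from both sides of~\eqref{eq:dp}.
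\end{proof}

\subsection{Decision-Makers against the Prophet}\label{sec:prophet}

\begin{proposition}\label{prop:lower}
Every instance satisfies $\OPT\le(1+\max_kM_k)\,\DM$ and $\OPT\le(\max_kN_k)\,\VA$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:dp},
\[
\max_iA_iX_i\le\max_iA_i\tau_i+\sum_iA_i(X_i-\tau_i)^+
\le\sum_k\Delta_k\max_{i<k}A_iw_{ik}+\sum_iA_i(X_i-\tau_i)^+.
\]
Taking expectations gives $\OPT\le\sum_k\Delta_k(M_k+1)$, which proves the first bound.

For the second, condition on the values. It then suffices to treat deterministic values $x_i$, for which $\VA=\DM$. In this case $\Delta_i=p_i(x_i-\tau_i)^+$, so
\[
x_i\le\tau_i+\frac{\Delta_i}{p_i}=\sum_{k\ge i}w_{ik}\Delta_k.
\]
Hence $\max_iA_ix_i\le\sum_k\Delta_k\max_{i\le k}A_iw_{ik}$, and $\OPT\le\sum_k\Delta_kN_k$.
\end{proof}

For $k\in[n]$ and $\varepsilon\in(0,1]$, let $\mathcal I_{k,\varepsilon}$ be the instance with profile $\pi$ and values
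\[
X_i=w_{ik}\ \ (i<k),\qquad X_k=\frac{\Ber(\varepsilon)}{\varepsilon p_k},\qquad X_i=0\ \ (i>k).
\]

\begin{proposition}\label{prop:tight}
On $\mathcal I_{k,\varepsilon}$ we have $\DM=1$ and $\OPT\ge1+(1-\varepsilon)M_k$. On $\mathcal I_{k,1}$ we have $\VA=1$ and $\OPT=N_k$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:dp} gives $\Delta_i=0$ for $i>k$, and then $\Delta_k=1$. For $i<k$, backward induction gives $\tau_i=w_{ik}=X_i$ and $\Delta_i=0$. Thus $\DM=1$.

The prophet can take option $k$ when $A_kX_k>0$, which contributes $1$ in expectation. Otherwise she can take the best earlier option, which by independence contributes $(1-\varepsilon p_k)M_k$. When $\varepsilon=1$, the values are deterministic and equal $w_{ik}$ for all $i\le k$. So $\VA=\DM=1$ and $\OPT=N_k$.
\end{proof}

Optimizing over $k$, and letting $\varepsilon\to0$ in the case of $\gamma$, proves the formulas for $\beta^*$ and $\gamma^*$.

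\subsection{The DM against the VA}\label{sec:va}

\begin{proposition}
Every instance satisfies $\VA\le(1+\max_kW_k)\,\DM$. On $\mathcal I_{k,\varepsilon}$ we have $\VA\ge1+(1-\varepsilon)W_k$.
\end{proposition}

\begin{proof}
Let $\Delta_i$ and $\tau_i$ be those of the given instance. Fix a realization $x$ of the values, and let $y_i$ be the conditional probability that the VA selects $i$. Her conditional payoff is
\[
\sum_iy_ip_ix_i\le\sum_k\Delta_k\sum_{i<k}y_ip_iw_{ik}+\sum_ip_i(x_i-\tau_i)^+.
\]
The sum over $i<k$ is the payoff of the same selection policy on the instance defining $W_k$, so it is at most $W_k$. Averaging over $x$ gives $\VA\le\sum_k\Delta_k(W_k+1)$.

On $\mathcal I_{k,\varepsilon}$, the VA can wait for option $k$ when $X_k>0$, which contributes $1$. When $X_k=0$, she obtains $W_k$.
\end{proof}

Since $\DM=1$ on $\mathcal I_{k,\varepsilon}$, this completes the proof of Theorem~\ref{thm:main}.

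\subsection{Closed Forms}\label{sec:closed}

\begin{theorem}\label{thm:closed}
Let $n\ge2$, let $p\in[0,1]$, and let $\mathcal F$ be a non-empty family of distributions on $\mathbb N$. Put
\[
s_r=\sup_{D\in\mathcal F}\Prob(D\ge r),\qquad \Lambda=1+\sum_{r=1}^{n-2}(1-p)^rs_r.
\]
Over all instances with $n$ options, all $p_i\ge p$ and all delay distributions in $\mathcal F$,
\[
\inf\alpha=\frac12,\qquad\inf\beta=\frac1{1+(1-p)\Lambda},\qquad\inf\gamma=\frac1{1+\Lambda}.
\]
\end{theorem}

\begin{proof}
Let $g(m)=\sum_{r=0}^{m-1}(1-p)^r$. Let $B_j\sim\Ber(q_j)$, $j\in[m]$, be independent, with positive parameters sorted so that $p\le q_1\le\dots\le q_m$. Conditioning on the first success gives
\begin{equation}\label{eq:ber}
\E\max_{j\le m}\frac{B_j}{q_j}=\sum_{j=1}^m\prod_{l<j}(1-q_l)\le g(m).
\end{equation}

Let $\bar D\in\mathbb N\cup\{\infty\}$ be independent of the instance, with $\Prob(\bar D\ge r)=s_r$. Set $\omega_{ik}=1/p_i$ if $k-i\le\bar D$, and $\omega_{ik}=1$ otherwise. Then $w_{ik}\le\E\omega_{ik}$, so by Jensen's inequality
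\[
M_k\le\E\max_{i<k}A_i\omega_{ik},\qquad N_k\le\E\max_{i\le k}A_i\omega_{ik}.
\]
Condition on $\bar D$. Replace all terms with $k-i>\bar D$, if there are any, by the single constant $1=\Ber(1)/1$. This does not decrease the maxima. They now have the form in~\eqref{eq:ber}, with at most $m$ and $m+1$ terms respectively, where $m=\min(\bar D+1,n-1)$. Since $\E g(m)=\Lambda$ and $g(m+1)=1+(1-p)g(m)$, we get $M_k\le\Lambda$ and $N_k\le1+(1-p)\Lambda$. Together with $W_k\le1$, Theorem~\ref{thm:main} gives the lower bounds.

For tightness, suppose first that $p>0$. Take $p_1=1$ and $p_i=p$ for $i\ge2$. Then $W_2=1$ and $A_1w_{1n}=1$. For $0\le r\le n-2$, choose the distribution of $D_{n-r}$ so that $\Prob(D_{n-r}\ge r)$ approaches $s_r$. The weights $w_{n-r,n}$ approach $1+\frac{1-p}ps_r$, which is non-increasing in $r$. Conditioning on the last accepting option in each maximum gives
\[
M_n\to1+\sum_{r=1}^{n-2}p(1-p)^{r-1}\frac{1-p}ps_r=\Lambda,\qquad
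N_n\to1+\sum_{r=0}^{n-2}p(1-p)^r\frac{1-p}ps_r=1+(1-p)\Lambda.
\]
Theorem~\ref{thm:main} concludes the proof for $p>0$. For $p=0$, use these profiles with $p\downarrow0$.
\end{proof}

Three special cases show what is gained over~\cite{MGGP}.
\begin{itemize}
\item \emph{One delay distribution of mean $d$.} Here $\Lambda\le d+1$, with strict inequality whenever $p,d>0$. For $D\equiv10$ and $p=1/2$, we get $\gamma>1/3$ and $\beta>1/2$, in place of $1/12$. If $p>0$, the ratios stay bounded away from zero even for delays of infinite mean.
\item \emph{Different delay distributions, each of mean $d>0$.} Markov's inequality is attained, so $s_r=\min(1,d/r)$. For $p=0$, both ratios against the prophet equal $1/(d\ln n+O_d(1))$. Equal means alone therefore give no constant guarantee.
\item \emph{No delay.} Here $\Lambda=1$, which recovers $\beta\ge1/(2-p)$. Theorem~\ref{thm:main} gives the finer formula
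\[
\frac1{\beta^*(\pi)}=1+\max_k\,(1-p_k)\Bigl(1-\prod_{i<k}(1-p_i)\Bigr).
\]
So the VA beats $1/2$ by a fixed margin on a class of profiles if and only if this maximum is bounded away from $1$ on the class.
\end{itemize}

\section{Correlation and Threshold Rules}\label{sec:corr}

In this section the vectors $Y_i$ are independent of one another, but each has an arbitrary joint distribution. The DM still sees only $X_i$ before deciding on option $i$, and the VA sees all values. We write $\DM$ and $\VA$ for their optimal expected payoffs. Define
\[
\ell=\max_k\sum_{i<k}\Prob(A_i=0,\ D_i\ge k-i).
\]
If the delays have a common marginal distribution of mean $d$, then $\ell\le d$.

\begin{theorem}\label{thm:corr}
Under any dependence within options, $\alpha\ge1/2$ and $\beta\ge\gamma\ge1/(2+\ell)$. Moreover, let $\theta=\OPT/(2+\ell)$. There is a set $S\subseteq[n]$ such that the rule ``when free at $i$, select it if $i\in S$ and $X_i>\theta$'' has expected payoff at least $\theta$.
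\end{theorem}

\begin{proof}
The DM's dynamic program now reads $\Delta_i=V_i-V_{i+1}=\E h_i^+$, where
\[
h_i=\E\bigl[A_iX_i+(1-A_i)V_{i+D_i+1}-V_{i+1}\mid X_i\bigr].
\]
The pathwise identities~\eqref{eq:free} and~\eqref{eq:cost} remain valid. For a policy of the VA, the indicator $I_i$ is a function of $X_i$ and of variables independent of $Y_i$. Therefore
\[
\E\sum_iI_iA_iX_i=\sum_i\E[I_ih_i]+\sum_k\Delta_k\,\E\sum_{i<k}I_iF_{ik}\le2\sum_k\Delta_k=2\,\DM.
\]

To construct $S$, put $U_i=0$ for $i>n$ and $U_i=U_{i+1}+e_i^+$ for $i\le n$, where
\[
e_i=\E\Bigl[\one\{X_i>\theta\}\bigl(A_i(X_i-U_{i+1})-(1-A_i)(U_{i+1}-U_{i+D_i+1})\bigr)\Bigr].
\]
Let $S=\{i:e_i>0\}$. By backward induction, $U_i$ is the rule's expected payoff when it is free at $i$. Suppose that $U_1<\theta$. Since $U_i$ is non-increasing in $i$,
\[
e_i^+\ge\E[A_i(X_i-\theta)^+]-\sum_{k>i}e_k^+\,\Prob(A_i=0,\ D_i\ge k-i).
\]
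Summing over $i$ gives $\sum_i\E[A_i(X_i-\theta)^+]\le(1+\ell)U_1$. Hence $\OPT\le\theta+(1+\ell)U_1<(2+\ell)\theta$, a contradiction.
\end{proof}

The shortlist cannot be dropped, even under full independence.

\begin{proposition}\label{prop:plain}
With a common delay $D$, the best single threshold applied to all options has worst-case ratio at most $\Prob(D=0)$ against the prophet.
\end{proposition}

\begin{proof}
Take two options with $X_1=1/\varepsilon$, $p_1=\varepsilon^2$ and $X_2=p_2=1$, where $0<\varepsilon<1$. Then $\OPT\ge1$. A threshold that may admit option $2$ must select option $1$. So every threshold earns at most $\varepsilon+\Prob(D=0)$.
\end{proof}

\section{Identically Distributed Options}

We return to full independence, and let every option be a copy of $(X,\Ber(p),D)$. Fix the distribution of $D$, with mean $d<\infty$. Let $\gamma_n$ be the infimum of $\gamma$ at horizon $n$, over $p$ and the distribution of $X$.

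For $\lambda>0$ and $z\in[0,1]$, let $q_\lambda(z)=\min\{\lambda,\ln(1/z)\}$ and
\[
H_\lambda(z)=e^{-\lambda}+\int_0^zq_\lambda=
\begin{cases}e^{-\lambda}+\lambda z,&z\le e^{-\lambda},\\ z-z\ln z,&z\ge e^{-\lambda}.\end{cases}
\]
For $b\ge0$, define
\begin{equation}\label{eq:T}
T(b,\lambda)=\int_0^1\frac{1+d\,q_\lambda(z)/\lambda}{b+H_\lambda(z)}\,\mathrm dz
=\int_0^\lambda\frac{1+d\,x/\lambda}{be^x+1+x}\,\mathrm dx+\frac{1+d}\lambda\ln\Bigl(1+\frac\lambda{1+be^\lambda}\Bigr).
\end{equation}
As a function of $b$, this is continuous and strictly decreasing to $0$. Also $T(0,\lambda)\ge(1+1/\lambda)\ln(1+\lambda)>1$. Thus there is a unique $b_\lambda>0$ with $T(b_\lambda,\lambda)=1$. Put
\[
c_\lambda=\frac1{1+b_\lambda},\qquad\kappa(d)=\inf_{\lambda>0}c_\lambda.
\]
The parameter $\lambda$ plays the role of $np$, the expected number of accepting options.

\begin{theorem}\label{thm:iid}
For every delay distribution of mean $d$:
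\begin{enumerate}
\item[(i)] $\gamma_n\ge1/(1+\max\{d,1\})$ for every $n$;
\item[(ii)] $\lim_{n\to\infty}\gamma_n=\kappa(d)$;
\item[(iii)] $\kappa(d)=1/(d+1)$ for $d\ge1$, while $\kappa(d)<1/(d+1)$ for $d<1$, and $\kappa(0)\approx0.745$ is the Hill--Kertz constant.
\end{enumerate}
In particular, $\inf_n\gamma_n=1/(d+1)$ if and only if $d\ge1$.
\end{theorem}

The lower bounds in (i) and (ii) both follow from the next lemma. One may think of $a_i$ and $y_i$ as target probabilities of being free at $i$ and of selecting $i$.

\begin{lemma}\label{lem:cover}
Suppose that $a_i,y_i\ge0$ satisfy
\begin{align}
a_k+\sum_{i<k}y_i\,p\,w_{ik}&\le1&&\text{for all }k\in[n],\label{eq:load}\\
p\sum_i\min\{y_i,a_iu\}&\ge c\,\bigl(1-(1-pu)^n\bigr)&&\text{for all }u\in(0,1].\label{eq:cover}
\end{align}
Then $\gamma\ge c$ for every distribution of $X$.
\end{lemma}

\begin{proof}
Let $u(x)=\Prob(X>x)$, so that $\OPT=\int_0^\infty\bigl(1-(1-pu(x))^n\bigr)\mathrm dx$. Splitting the integral at $\tau_i$ gives
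\[
\int_0^\infty\min\{y_i,a_iu(x)\}\,\mathrm dx\le y_i\tau_i+a_i\E(X-\tau_i)^+.
\]
By~\eqref{eq:cover}, Lemma~\ref{lem:dp} and~\eqref{eq:load},
\[
c\,\OPT\le\sum_i(py_i\tau_i+a_i\Delta_i)=\sum_k\Delta_k\Bigl(a_k+\sum_{i<k}y_i\,p\,w_{ik}\Bigr)\le\DM.\qedhere
\]
\end{proof}

\subsection{A Guarantee for Every Horizon}

\begin{proof}[Proof of Theorem~\ref{thm:iid}(i)]
The argument uses only $\E D\le d$, so we may assume $d\ge1$. For $x\in(0,1]$, let $\mu(x)=nx/(1-(1-x)^n)$. This is the expected number of successes in $n$ independent $\Ber(x)$ trials, given that there is at least one. Under this conditioning, the position $K$ of the first success has a non-increasing mass function on $[n]$, so $\E K\le(n+1)/2$. Hence
\begin{equation}\label{eq:mu}
\mu(x)=1+x\,\E(n-K)\ge1+\frac{(n-1)x}2.
\end{equation}

Put $m=\mu(p)$, $\sigma=(n-1)p$ and $z_k=2m-1-(k-1)p$. We have $m\ge1+\sigma/2$ and $m\ge\sigma$. It follows that
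\begin{equation}\label{eq:z}
z_n=2m-1-\sigma\ge\max\{1,\sigma/2\},\qquad\frac{z_1+z_n}2\ge m.
\end{equation}
We apply Lemma~\ref{lem:cover} with $c=1/(1+d)$, $y_k=c/m$ and $a_k=cz_k/m$.

Since $\sum_{i<k}pw_{ik}\le(k-1)p+d$, the left side of~\eqref{eq:load} is at most
\[
\frac{2m-1+d}{m(1+d)}=1-\frac{(m-1)(d-1)}{m(1+d)}\le1.
\]

Condition~\eqref{eq:cover} is equivalent to
\[
\frac1n\sum_k\min\{1,z_ku\}\ge\Gamma(u):=\frac{1-(1-pu)^n}{1-(1-p)^n}=\frac{mu}{\mu(pu)}.
\]
Clearly $\Gamma(u)\le1$, and~\eqref{eq:mu} gives $\Gamma(u)\le mu/(1+\sigma u/2)$. Pairing $k$ with $n+1-k$ and using concavity, the left side is at least
\[
L(u)=\tfrac12\bigl(\min\{1,z_1u\}+\min\{1,z_nu\}\bigr).
\]
If $z_nu\ge1$, then $L(u)=1\ge\Gamma(u)$. If $z_1u\le1$, then $L(u)\ge mu\ge\Gamma(u)$ by~\eqref{eq:z}. In the remaining case, $L(u)=(1+z_nu)/2$ with $z_nu<1$. Using $2m=z_n+1+\sigma$, we compute
\[
(1+z_nu)\Bigl(1+\frac{\sigma u}2\Bigr)-2mu=(1-u)-\frac{\sigma u}2(1-z_nu).
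\]
By~\eqref{eq:z}, $\sigma u/2\le z_nu<1$ and $0<1-z_nu\le1-u$. So this expression is non-negative, and again $L(u)\ge\Gamma(u)$.
\end{proof}

\subsection{The Transition at Mean Delay One}

Part (ii) is proved in Appendix~\ref{app:limit}, without using (iii).

\begin{proof}[Proof of Theorem~\ref{thm:iid}(iii)]
By~\eqref{eq:T}, $T(b,\lambda)\to(1+d)/(1+b)$ as $\lambda\to0$. Hence $b_\lambda\to d$, and
\begin{equation}\label{eq:kappa}
\kappa(d)\le\frac1{1+d}.
\end{equation}
For $d\ge1$, parts (i) and (ii) give equality. For $d<1$, expand the two terms of~\eqref{eq:T} at $b=d$:
\[
T(d,\lambda)=\frac{1+d/2}{1+d}\,\lambda+\Bigl(1-\frac{d+1/2}{1+d}\,\lambda\Bigr)+O(\lambda^2)
=1+\frac{1-d}{2(1+d)}\,\lambda+O(\lambda^2).
\]
Thus $b_\lambda>d$ for small $\lambda$, and~\eqref{eq:kappa} is strict.

Finally, let $d=0$. The linear piece of $H_\lambda$ is a tangent to the concave function $z-z\ln z$. So $H_\lambda(z)\ge z-z\ln z$, with convergence as $\lambda\to\infty$. Therefore $\sup_\lambda b_\lambda$ is the root of $\int_0^1(b+z-z\ln z)^{-1}\mathrm dz=1$. This is Kertz's equation, whose root is $b\approx0.34149$~\cite{Ker,All}.
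\end{proof}

\section{Conclusions}

The three worst-case ratios of PIDUA can be read off the profile, and in each case one of $n$ explicit families of instances is extremal. For a common delay distribution, the mean in the bound $1/(d+2)$ is replaced by a sum of tail probabilities, discounted by the chance of rejection and truncated at the horizon. For i.i.d.\ options with $d\ge1$, the exact ratio is $1/(d+1)$.

\medskip
\noindent\textbf{Future work.} For i.i.d.\ options with $0<d<1$, we have determined $\lim_n\gamma_n$, but for the infimum we have proved only $1/2\le\inf_n\gamma_n\le\kappa(d)$. We do not know whether a finite horizon can be worse than the limit. We have also not determined the i.i.d.\ ratio between the two decision-makers.

\appendix

\section{Proof of Theorem~\ref{thm:iid}(ii)}\label{app:limit}

Write $s_r=\Prob(D\ge r)$, so that $\sum_{r\ge1}s_r=d$. Let $f$ be continuous on $[0,1]$, with modulus of continuity $\omega_f$. Since $\omega_f$ is bounded, dominated convergence gives
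\begin{equation}\label{eq:mod}
\sum_{r\ge1}s_r\,\omega_f(r/n)\to0\qquad(n\to\infty).
\end{equation}
We first solve a continuous version of~\eqref{eq:load} and~\eqref{eq:cover} with equality. The solution yields both the guarantee and the hard instance.

\begin{lemma}\label{lem:fluid}
Fix $\lambda>0$, and put $c=c_\lambda$ and $\delta=d/\lambda$. There are continuous functions $a>0$ and $q$ on $[0,1]$ with the following properties. The function $q$ is non-decreasing and positive on $(0,1]$, with $q(0)=0$ and $q(1)=\lambda$. With $y=aq$ and $G(t)=1-\int_0^ty$, we have, for all $v\ge0$,
\begin{equation}\label{eq:fluid}
a+\delta y=G,\qquad\int_0^1a=c,\qquad\int_0^1\min\{y,av\}=c\,\bigl(1-e^{-\min\{v,\lambda\}}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Since $T(b_\lambda,\lambda)=1$, the map $t(z)=\int_z^1(1+\delta q_\lambda)/(b_\lambda+H_\lambda)$ is a decreasing $C^1$ bijection of $[0,1]$. Define
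\[
q(t(z))=q_\lambda(z),\qquad a(t(z))=\frac{c\,(b_\lambda+H_\lambda(z))}{1+\delta q_\lambda(z)}.
\]
Then $a\,\mathrm dt=-c\,\mathrm dz$, which gives the second identity. Next,
\[
G(t(z))=1-c\int_z^1q_\lambda=1-c\,(1-H_\lambda(z))=c\,(b_\lambda+H_\lambda(z)),
\]
which gives the first. The last integral in~\eqref{eq:fluid} equals $c\int_0^1\min\{v,\lambda,\ln(1/z)\}\,\mathrm dz$, which gives the third.
\end{proof}

\begin{lemma}
We have $\liminf_n\gamma_n\ge\kappa(d)$.
\end{lemma}

\begin{proof}
Take instances with $n\to\infty$ whose ratios tend to $\liminf_n\gamma_n$. Passing to a subsequence, assume that $\lambda_n=np$ converges to some $\lambda_*\in[0,\infty]$.

If $\lambda_*=0$, take $a_i=y_i=c=1/(1+d+\lambda_n)$. Then~\eqref{eq:load} holds, and so does~\eqref{eq:cover}, because $1-(1-pu)^n\le npu$. The claim follows from Lemma~\ref{lem:cover} and~\eqref{eq:kappa}, which was derived from~\eqref{eq:T} alone.

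Otherwise, let $\lambda=\lambda_*$ if $\lambda_*$ is finite, and let $\lambda>0$ be arbitrary if it is not. With the functions of Lemma~\ref{lem:fluid}, set $a_i=a(i/n)$ and $y_i=y(i/n)/\lambda_n$. The left side of~\eqref{eq:load} is at most
\[
a(k/n)+\frac1n\sum_{i<k}y(i/n)+\frac1{\lambda_n}\sum_{r=1}^{k-1}s_r\,y\Bigl(\frac{k-r}n\Bigr).
\]
Since $1/\lambda_n\le1/\lambda+o(1)$, equations~\eqref{eq:mod} and~\eqref{eq:fluid} bound this by $1+o(1)$, uniformly in $k$.

With $v=\lambda_nu$, the left side of~\eqref{eq:cover} is
\[
C_n(v)=\frac1n\sum_i\min\{y(i/n),a(i/n)v\}.
\]
The functions $C_n(v)/v$, extended continuously to $v=0$, are non-increasing. By~\eqref{eq:fluid}, they converge pointwise on $[0,\lambda]$ to the continuous positive function $c_\lambda(1-e^{-v})/v$. The convergence is therefore uniform. As $C_n$ is non-decreasing,
\[
C_n(v)\ge(c_\lambda-o(1))\bigl(1-e^{-\min\{v,\lambda\}}\bigr)\qquad\text{uniformly in }v\ge0.
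\]
On the other side of~\eqref{eq:cover}, $1-(1-pu)^n=1-(1-v/n)^n$. This is always at most $1$, and equals $(1+o(1))(1-e^{-v})$ uniformly for $v\le\lambda+1$.

If $\lambda_*$ is finite, then $v\le\lambda+o(1)$, so~\eqref{eq:cover} holds with constant $c_\lambda-o(1)$. If $\lambda_*=\infty$, it holds with constant $c_\lambda(1-e^{-\lambda})-o(1)$. Divide all $a_i$ and $y_i$ by a factor $1+o(1)$ so that~\eqref{eq:load} holds, and apply Lemma~\ref{lem:cover}. Since $c_\lambda\ge\kappa(d)$, the claim follows, after letting $\lambda\to\infty$ in the second case.
\end{proof}

\begin{lemma}
For every $\lambda>0$, we have $\limsup_n\gamma_n\le c_\lambda$.
\end{lemma}

\begin{proof}
Use the notation of Lemma~\ref{lem:fluid}, and define
\[
\eta=\frac1G,\qquad\theta(t)=\int_t^1\eta+\delta\eta(t).
\]
From $G=a(1+\delta q)>0$ and $G'=-aq$, we get
\[
\eta'=\frac{q\eta}{1+\delta q},\qquad\theta'=-\frac\eta{1+\delta q}<0,\qquad\eta'=-q\theta'.
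\]
Define a continuous non-increasing function $v$ on $[0,\infty)$ by $v(\theta(t))=q(t)$, with $v=\lambda$ below $\theta(1)$ and $v=0$ above $\theta(0)$. Then
\begin{equation}\label{eq:excess}
\int_{\theta(t)}^\infty v(x)\,\mathrm dx=-\int_0^tq\theta'=\eta(t)-1.
\end{equation}
Since $v\ge q(t)$ below $\theta(t)$ and $v\le q(t)$ above it,
\[
\int_0^\infty\min\{y(t),a(t)v(x)\}\,\mathrm dx=y(t)\theta(t)+a(t)(\eta(t)-1).
\]
Put $\Pi=1+\int_0^\infty(1-e^{-v(x)})\,\mathrm dx$. Integrating the last display over $t$, and using~\eqref{eq:fluid} and Fubini's theorem, we obtain
\begin{equation}\label{eq:dual}
c\,\Pi=\int_0^1(y\theta+a\eta)=\int_0^1\eta\,(1-G+\delta y+a)=\int_0^1\eta.
\end{equation}

\emph{The instance.} For $n\ge\lambda$, take $p=\lambda/n$ and $X=X^0+\frac n\lambda B$. Here $\Prob(X^0>x)=v(x)/\lambda$, and $B\sim\Ber(1/n)$ is independent of $X^0$.

\emph{The prophet.} For every $x\ge0$, we have $\Prob(\max_iA_iX_i>x)\ge1-(1-v(x)/n)^n\ge1-e^{-v(x)}$. For $x<n/\lambda$, this probability is also at least $1-(1-\lambda/n^2)^n=(1-o(1))\lambda/n$. Integrate the first bound over $[0,\theta(0)]$ and the second over $[\theta(0),n/\lambda)$. This gives $\OPT\ge\Pi-o(1)$.

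\emph{The decision-maker.} Put $\hat\Delta_k=\eta(k/n)/n$ and
\[
\hat\tau_i=\sum_{k>i}w_{ik}\hat\Delta_k=\frac1n\sum_{k>i}\eta(k/n)+\frac{1-p}\lambda\sum_{r=1}^{n-i}s_r\,\eta\Bigl(\frac{i+r}n\Bigr).
\]
The errors $\varepsilon_i=|\hat\tau_i-\theta(i/n)|$ are uniformly bounded. By~\eqref{eq:mod} and the summability of $(s_r)$, they tend to zero uniformly for $i\le n-\sqrt n$. Hence $p\sum_i\varepsilon_i\to0$. By~\eqref{eq:excess}, $\lambda\E(X-\theta(t))^+\le\eta(t)$, and therefore
\[
p\,\E(X-\hat\tau_i)^+\le\hat\Delta_i+p\varepsilon_i.
\]
For any online policy, $I_i\le J_i$, and $J_i$ is independent of $X_i$. Its expected payoff is thus
\begin{align*}
\sum_ip\,\E[I_iX_i]&\le\sum_ip\,\E[I_i]\,\hat\tau_i+\sum_i\E[J_i]\,p\,\E(X-\hat\tau_i)^+\\
&\le\sum_k(1-\E J_k)\hat\Delta_k+\sum_i\E[J_i]\,\hat\Delta_i+o(1)=\int_0^1\eta+o(1),
\end{align*}
where the second line uses the expectation of~\eqref{eq:free}. By~\eqref{eq:dual}, $\DM\le c\,\Pi+o(1)$, which proves the lemma.
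\end{proof}

Taking the infimum over $\lambda$, the last two lemmas give $\lim_n\gamma_n=\kappa(d)$.

\end{document}
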